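# Known Gaussian measurement error has subpolynomial cost for arbitrary classes of well-conditioned precision matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For several sparse models, a precision matrix can be estimated at the same rate with or without Gaussian measurement error. We show that, up to subpolynomial factors, this requires no structure at all. Suppose that the eigenvalues of a $p\times p$ precision matrix lie in a fixed compact subset of $(0,\infty)$ and that the error variance is fixed and known. Then, for every parameter class and every metric loss on a compact action space, $n(np)^{o(1)}$ corrupted observations attain the minimax risk of $n$ exact observations, up to a logarithmic factor and a polynomially small remainder. The same holds for the Bayes risk of every prior. The dimension may be far larger than the sample size. With two replicates, the minimax result needs only an upper bound on the error variance. The main tool compares the Kullback–Leibler divergence between two arbitrary mixtures before and after corruption. An example shows that the factor $(np)^{o(1)}$ cannot in general be replaced by $o(\log p)$. The results are information-theoretic and do not give efficient algorithms.

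**Keywords and phrases:** comparison of experiments, Gaussian graphical model, high-dimensional inference, measurement error, minimax risk, optimal transport.

## 1. Introduction

The conditional dependence structure of a Gaussian vector $X\sim\mathsf N_p(0,\Omega^{-1})$ is encoded in its precision matrix $\Omega$. When $p$ is large, inference usually relies on a structural restriction such as sparsity. Yuan and Lin [21] and Cai, Liu and Luo [4] developed regularized estimators for that setting, and Banerjee and Ghosal [2] obtained posterior contraction rates. Useful inference is sometimes possible without structure. For example, Kong and Valiant [8] showed that the spectrum of a covariance matrix can be estimated from far too few observations to estimate the matrix itself.

Often $X$ is not recorded exactly. We consider the model

$$Y_i=X_i+Z_i,\qquad X_i\overset{\rm iid}\sim\mathsf N_p(0,\Omega^{-1}),\qquad Z_i\overset{\rm iid}\sim\mathsf N_p(0,\nu I),\tag{1.1}$$

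where the two samples are independent. For sparse $\Omega$, corrected estimators were studied by Loh and Wainwright [13], Fan et al. [6] and Byrd, Nghiem and McGee [3]. Shi, Ghosal and Martin [18] asked when rates obtained without measurement error remain valid under (1.1). They showed that posterior contraction rates in the Frobenius norm do, even if $\nu$ is not small, when $p$ is of smaller order than $n$ and the prior satisfies concentration and entropy conditions. A separate literature treats unknown error variances without replicates, where identifiability is the main issue [7, 22, 15].

These rate results rely on a particular structure and loss, and concern regimes in which $\Omega$ can be estimated consistently. They leave open whether some other problem becomes polynomially harder under measurement error. The obvious reduction does not settle this. If the sample size is below $p$, subtracting $\nu I$ from the sample covariance matrix produces negative eigenvalues, so the result cannot be passed to a general procedure designed for exact data.

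The goal of this paper is to answer the question for all well-conditioned classes at once. Let the eigenvalue bounds and the known variance $\nu$ be fixed. We prove that

$$N=n\exp\{(\log np)^{o(1)}\}$$

corrupted observations are nearly as informative as $n$ exact ones. They separate any two priors as well, up to a polynomially small term. They also estimate any function of $\Omega$ with values in a compact metric space as well, up to a logarithmic factor and a polynomially small term. No sparsity, convexity, entropy bound or preliminary estimator is assumed, and both hypotheses in a testing problem may be composite. To our knowledge, no comparison of this generality was previously available.

Section 2 shows that some cost is unavoidable. Section 3 states the general results, and Section 4 gives examples. The proofs are in Appendix A, with auxiliary lemmas in Appendix B.

## 2. An unavoidable cost of measurement error

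For $c\ge1$, let $\mathcal P_c=\{\Omega:c^{-1}I\preceq\Omega\preceq cI\}$. A prior is a Borel probability measure $\pi$ on $\mathcal P_c$. The marginal law of $n$ observations from (1.1) is

$$P_\pi^{\nu,n}=\int\mathsf N_p(0,\Omega^{-1}+\nu I)^{\otimes n}\,\pi(d\Omega),$$

and $\nu=0$ corresponds to exact data. One might expect a constant multiple of the sample size always to compensate for the error. This is false.

**Theorem 2.1.** *Let $c=2$ and $\nu=256$. There are priors $\pi_0,\pi_1$ on the diagonal matrices in $\mathcal P_c$ such that, as $p\to\infty$,*

$$\mathrm{TV}(P_{\pi_0}^{0,1},P_{\pi_1}^{0,1})\to1,\qquad \max_{N\le\log_{100}p}\mathrm{TV}(P_{\pi_0}^{\nu,N},P_{\pi_1}^{\nu,N})\to0.$$

Thus one exact observation can be worth an unbounded number of corrupted ones. The next section shows that this number is always $p^{o(1)}$.

## 3. Compensating for measurement error

Throughout, $c$ and $\nu$ are fixed, and $C$ denotes a constant that depends only on them and may change between occurrences. For $x\ge16$, put

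$$L(x)=\exp\big\{\exp\big(C_0\sqrt{\log\log x}\,\big)\big\},$$

where $C_0=C_0(c,\nu)$ is sufficiently large. For every $\alpha>0$, eventually $L(x)\le\exp\{(\log x)^\alpha\}$. In particular, $L(x)=x^{o(1)}$.

### 3.1. Comparison of marginal distributions

Write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathrm{Aff}(P,Q)=\int\sqrt{dP\,dQ}$ for the Hellinger affinity.

**Theorem 3.1.** *Let $n,p\ge1$, $0<\eta\le1/16$ and $N\ge nL(np/\eta)$. For all priors $\pi_0,\pi_1$ on $\mathcal P_c$,*

$$\mathrm{KL}(P_{\pi_0}^{0,n},P_{\pi_1}^{0,n})\le\mathrm{KL}(P_{\pi_0}^{\nu,N},P_{\pi_1}^{\nu,N})+\eta,\tag{3.1}$$

$$\mathrm{Aff}(P_{\pi_0}^{\nu,N},P_{\pi_1}^{\nu,N})\le e^\eta\,\mathrm{Aff}(P_{\pi_0}^{0,n},P_{\pi_1}^{0,n}).\tag{3.2}$$

For two point masses, this is an elementary calculation. The content of the theorem is that both priors are arbitrary. Up to the remainder $\eta$, inequality (3.1) says that the larger corrupted sample is a *less noisy* channel than the exact sample, in the sense of Körner and Marton [9]; see also [14].

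### 3.2. Bayes and minimax risks

Let $(\mathcal A,d)$ be a compact metric space of diameter at most one, and let $\psi:\mathcal P_c\to\mathcal A$ be Borel. For estimating $\psi(\Omega)$ under the loss $d$ from $n$ observations, denote the Bayes risk by $r_n^\nu(\pi)$ and the minimax risk over $\Theta\subset\mathcal P_c$ by $R_n^\nu(\Theta)$. Estimators may be randomized and may use $\nu$.

**Theorem 3.2.** *Let $n,p\ge1$, $0<\eta\le1/16$ and $N\ge nL(np/\eta)$. For every such $(\mathcal A,d,\psi)$, every prior $\pi$ on $\mathcal P_c$ and every nonempty $\Theta\subset\mathcal P_c$,*

$$r_N^\nu(\pi)\le C\log(np/\eta)\,r_n^0(\pi)+\eta,\qquad R_N^\nu(\Theta)\le C\log(np/\eta)\,R_n^0(\Theta)+\eta.$$

The triangle inequality gives a consequence for the posterior distribution:

$$\mathsf E\int d\{\psi(\Omega'),\psi(\Omega)\}\,\pi(d\Omega'\mid Y_1,\dots,Y_N)\le2r_N^\nu(\pi).$$

Here the expectation includes $\Omega\sim\pi$. The contraction theorem in [18] instead holds at a fixed true value and loses only a constant, under its additional conditions.

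### 3.3. Unknown error variance

Suppose, as in [18], that each $X_i$ is measured at least twice with independent errors.

**Theorem 3.3.** *Suppose that $\nu\in[0,\bar\nu]$ is unknown and $\bar\nu$ is known, and let $C$ and $C_0$ depend on $(c,\bar\nu)$. In the setting of Theorem 3.2, there is an estimator based on two replicates of $N\ge nL(np/\eta)$ units whose risk is at most $C\log(np/\eta)R_n^0(\Theta)+\eta$, uniformly over $\Omega\in\Theta$ and $\nu\le\bar\nu$.*

### 3.4. Idea of the proof

We describe the argument informally. Suppose that two priors generate the same corrupted data. Start from a common point and, under each prior, run the Ornstein–Uhlenbeck process whose stationary covariance is the unknown matrix. If the two processes keep the same marginal law, then the exact data also have the same law. Coupling by this process is used by Ledoux, Nourdin and Peccati [11] when one of the two laws is a fixed Gaussian.

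A corrupted observation can drive both processes at once. Running them for time $s$ in this way also injects isotropic noise, of variance proportional to $s$. We need time of order $\log(np)$, but can afford only a bounded amount of noise.

The central step, Lemma A.3, shows that the noise spent per unit time can be reduced by a large factor. We apply the existing bound at the midpoint of an optimal coupling and extrapolate linearly in time. The extrapolation error is controlled by the entropy dissipated at that time scale, and these dissipations have a bounded sum over scales. This use of scales resembles quantitative differentiation [5]. Iterating the reduction gives $L$. We do not know whether $L$ can be reduced to the logarithmic order in Theorem 2.1.

## 4. Examples

In this section $\nu$ is known, $0<\eta\le1/16$, and all parameter classes are subsets of $\mathcal P_c$.

### 4.1. Composite hypotheses

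Let $\beta_n^\nu$ be the minimax sum of the two error probabilities for testing $\Theta_0$ against $\Theta_1$.

**Theorem 4.1.** *If $N\ge nL(np/\eta)$, then $\beta_N^\nu\le e^\eta(2\beta_n^0)^{1/2}$.*

This covers, for instance, tests of conditional independence in which the remaining entries of $\Omega$ form an unstructured nuisance parameter.

### 4.2. Exact recovery

**Theorem 4.2.** *Let $\psi$ be Borel and take finitely many values. If $n$ exact observations recover $\psi(\Omega)$ with probability at least $2/3$ uniformly over $\Theta$, then $N\ge nL(np/\eta)$ corrupted observations recover it with probability at least $1-\eta$.*

The target may be the conditional independence graph, any property of that graph, or the number of factors in the model $\Omega=\kappa I+\Lambda\Lambda^{\rm T}$ of [18]. No degree or signal condition is needed beyond what makes the exact problem solvable.

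### 4.3. Polynomial rates

**Theorem 4.3.** *Consider problems as in Section 3.2, indexed by $p\to\infty$, and fix $\alpha\ge0$ and $\beta>0$. Minimax risk at most $p^{-\beta+o(1)}$ is attainable with $p^{\alpha+o(1)}$ corrupted observations if and only if it is attainable with $p^{\alpha+o(1)}$ exact observations.*

After rescaling the loss, this applies to the spectral, Frobenius and entrywise norms, and to partial correlations and log-determinants.

## Appendix A: Proofs of the theorems

Write $\gamma_S=\mathsf N(0,S)$, $W$ for the quadratic Wasserstein distance, $|\cdot|$ for the Euclidean norm, and $\|V\|=(\mathsf E|V|^2)^{1/2}$. The letters $G$ and $Z$ denote fresh standard Gaussian vectors. Appendix B defines the relative entropy $H$, the relative Fisher information $\mathcal I$ and the Gaussian semigroups $\mathsf O_t,\mathsf L_t$, and lists the facts (F1)–(F5). Conditional optimal couplings can be chosen measurably [20, Corollary 5.22].

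### A.1. Proof of Theorem 2.1

We use moment matching, as in [12]. Let $k=\lfloor\log_{100}p\rfloor$. Under $\pi_i$, the $p$ variances are independent. Each equals $1+j/k$ with probability $2^{1-k}\binom kj$, where $0\le j\le k$ and $j\equiv i\pmod 2$.

Take $t^2=2k\log2$. For one exact coordinate $X$, the two expectations of $\cos(tX)$ differ by

$$2^{1-k}e^{-t^2/2}(1-e^{-t^2/(2k)})^k=2\cdot8^{-k}.$$

By Chebyshev's inequality, averaging over coordinates gives a test whose errors are at most $64^k/p\to0$.

Let $f_z$ be the density of $\mathsf N_N(0,zI)$, continued analytically to $\operatorname{Re}z>0$. On a circle of radius $\nu/2$ about a real $v\ge\nu$, we have $\int|f_z|=(|z|/\operatorname{Re}z)^{N/2}\le2^N$. Cauchy's formula gives $\int|\partial_v^kf_v|\le k!(2/\nu)^k2^N$.

For one coordinate, the two corrupted densities differ by $2^{1-k}$ times a $k$th difference of $f_v$ with step $1/k$. Their total variation distance is therefore at most $2^N\nu^{-k}\le128^{-k}$ when $N\le k$. Summing over coordinates gives $p\,128^{-k}\to0$. ∎

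### A.2. A dimension-free transport bound

Fix $b\ge1$. In this subsection, constants depend only on $b$.

A *matched pair* of length $T$ and noise level $\lambda\ge0$ consists of two random triples $(\Sigma^i,U^i,Y^i)$, $i=0,1$. Here $U^i\in\mathbb R^q$, $Y^i=(Y_1^i,\dots,Y_T^i)\in(\mathbb R^q)^T$, and

$$I\preceq\Sigma^i\preceq(b-\lambda)I,\qquad (U^0,Y^0)\overset d=(U^1,Y^1).$$

Its *energy* is

$$\mathcal E=\sum_{i=0}^1\mathsf E\Big[W^2\{\mathrm{Law}(U^i\mid\Sigma^i,Y^i),\gamma_{\Sigma^i}\}+\mathrm{KL}\{\mathrm{Law}(Y^i\mid\Sigma^i),\gamma_{\Sigma^i+\lambda I}^{\otimes T}\}\Big].$$

We consider only pairs of finite energy. Define

$$U_{s,\delta}^i=e^{-s}U^i+(1-e^{-2s})^{1/2}(\Sigma^i)^{1/2}G+\delta^{1/2}Z.$$

Say that $\mathsf P(a,\epsilon,T)$ holds if, for all $q$ and $\lambda$, every matched pair of length $T$ satisfies

$$W^2\{\mathrm{Law}(U_{s,as}^0),\mathrm{Law}(U_{s,as}^1)\}\le\epsilon\mathcal E\quad\text{whenever }\epsilon\le s\le1\text{ and }as\le\lambda.\tag{A.1}$$

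**Proposition A.1.** *For $0<\alpha\le1/100$, property $\mathsf P(a,a,T)$ holds for some $a\in(0,\alpha]$ and some $T$ with $\log T\le\exp\{C\sqrt{\log(1/\alpha)}\}$.*

The proposition follows from two lemmas.

**Lemma A.2.** *For $0<\epsilon\le1$, property $\mathsf P(3b,\epsilon,\lceil8b/\epsilon\rceil)$ holds.*

*Proof.* Put $u=1-e^{-2s}\le2s$ and $\delta=3bs-u\lambda\ge s$, and let $V^i=e^{-s}U^i+\sqrt\delta Z$. Then $U_{s,3bs}^i$ has the law of $V^i+\sqrt u\,\widetilde Y^i$, where $\widetilde Y^i\sim\gamma_{\Sigma^i+\lambda I}$ given $(\Sigma^i,V^i)$.

Compare $\mathrm{Law}(V^i\mid\Sigma^i,Y^i)$ with $\gamma_{e^{-2s}\Sigma^i+\delta I}$. By (F1), the mutual information between $V^i$ and $Y^i$ given $\Sigma^i$ is at most $1/(2\delta)$ times the $i$th transport term of $\mathcal E$. The chain rule then gives

$$\sum_i\mathsf E\,\mathrm{KL}\{\mathrm{Law}(Y^i\mid\Sigma^i,V^i),\gamma_{\Sigma^i+\lambda I}^{\otimes T}\}\le\mathcal E/s.$$

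Divergence from a product measure is superadditive. Hence, for some $j$, the corresponding sum for $Y_j^i$ alone is at most $\mathcal E/(sT)$. By (F2), we may couple so that $\sum_i\|Y_j^i-\widetilde Y^i\|^2\le2b\mathcal E/(sT)$.

The law of $V^i+\sqrt u\,Y_j^i$ does not depend on $i$. The triangle inequality therefore bounds the left side of (A.1) by $8b\mathcal E/T$. ∎

**Lemma A.3.** *There is an integer $K_0=K_0(b)\ge48$ with the following property. Let $K\ge K_0$ be an integer, $a'=24a/K$, $0<\epsilon\le\min(a',1)$ and $\epsilon'=\epsilon^{74}e^{-K^4}$. Then $\mathsf P(a,\epsilon',T)$ implies $\mathsf P(a',\epsilon,\lfloor1/\epsilon'\rfloor T)$.*

*Proof.* Fix a matched pair of the longer length, and $s_*\in[\epsilon,1]$ with $\delta_*:=a's_*\le\lambda$. Set

$$J=\lceil41bK^3\rceil,\qquad\tau=\epsilon^{36}/K,\qquad\sigma_j=K^{j-J}\tau/b\quad(0\le j\le J),\qquad B=64\epsilon^{-4}.$$

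For large $K_0$, we have $\sigma_0\ge\epsilon'$.

**Step 1: The quantities to be tracked.** Let $Y_{\le t}$ denote the first $t$ observations, whose law is the same on both sides. Define

$$F(t,s,\delta)=\mathsf E\,W^2\{\mathrm{Law}(U_{s,\delta}^0\mid Y_{\le t}),\mathrm{Law}(U_{s,\delta}^1\mid Y_{\le t})\},$$

$$\mathcal J(s,\delta)=\sum_i\mathsf E\,\mathcal I_{\Sigma^i+\delta I}\{\mathrm{Law}(U_{s,\delta}^i\mid\Sigma^i,Y^i)\}.$$

We must show that $F(0,s_*,\delta_*)\le\epsilon\mathcal E$.

Given $(\Sigma^i,Y^i)$, applying $\mathsf O_r$ with covariance $\Sigma^i+\delta I$ to the law of $U_{s,\delta}^i$ gives the law of $U_{s+r,\delta}^i$. By (F1), the distance of these laws from $\gamma_{\Sigma^i+\delta I}$ is at most its value at $s=\delta=0$. Since $F(t,0,\delta)=0$, the triangle inequality gives $F\le8\mathcal E$.

By (F3), $\mathcal J$ is nonincreasing in both arguments. Since $\delta_*\ge\epsilon^2$, fact (F5) gives

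$$\mathcal J(s,\delta)\le B\mathcal E\qquad(\delta\ge\delta_*/4).\tag{A.2}$$

**Step 2: A matched pair of midpoints.** Fix $s\ge0$, $\delta\in[\delta_*/4,3\delta_*/4]$ and $t$ such that $t+T$ observations are available. Write $F_0=F(t+T,s,\delta)$ and $S^i=\Sigma^i+\delta I$.

Given $Y_{\le t+T}$, let $(y^0,y^1)$ be an optimal coupling of the two conditional laws of $U_{s,\delta}^i$. Put

$$M=(y^0+y^1)/2,\qquad D^i=M-y^i,$$

so that $4\|D^i\|^2=F_0$. On side $i$, generate $(\Sigma^i,Y^i)$ from its original conditional law given $(y^i,Y_{\le t+T})$.

Run $\mathsf O$ with covariance $S^i$ from $y^i$ and from $M$, using the same fresh noise. Call the processes $y_r^i$ and $M_r^i$. Then $M_r^i-y_r^i=e^{-r}D^i$.

In Steps 2–4, we first condition on $Y_{\le t}$ and then average the resulting inequalities. Let $\mathcal E_t$ be the conditional expectation of

$$4|D^0|^2+\sum_i\Big[W^2\{\mathrm{Law}(y^i\mid\Sigma^i,Y^i),\gamma_{S^i}\}+\mathrm{KL}\{\mathrm{Law}(Y_{t+1}^i,\dots,Y_{t+T}^i\mid\Sigma^i,Y_{\le t}),\gamma_{\Sigma^i+\lambda I}^{\otimes T}\}\Big].$$

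Step 1 and the chain rule give $\mathsf E\mathcal E_t\le9\mathcal E$.

The triples $(S^i,M,(Y_{t+1},\dots,Y_{t+T}))$ form a matched pair with noise level $\lambda-\delta$. By convexity, its energy is at most $2\mathcal E_t$. For $\sigma\in[\sigma_0,\tau]$, write

$$\mu_r^i=\mathrm{Law}(y_r^i+\sqrt{2a\sigma}Z\mid Y_{\le t}),\qquad\rho_r^i=\mathrm{Law}(M_r^i+\sqrt{2a\sigma}Z\mid Y_{\le t}).$$

Since $2a\tau\le\delta_*/4\le\lambda-\delta$, the hypothesis $\mathsf P(a,\epsilon',T)$ and (F1) give

$$W^2(\rho_r^0,\rho_r^1)\le2\epsilon'\mathcal E_t,\qquad r\in\{\sigma,2\sigma\}.\tag{A.3}$$

All the laws $\mu_r^i,\rho_r^i$, $r\ge0$, are within $C\sqrt{\mathcal E_t}$ of one another. Indeed, those on side $i$ are this close to the conditional mixture of $\gamma_{S^i+2a\sigma I}$, and $\rho_0^0=\rho_0^1$.

**Step 3: A short move.** Let $\bar\mu^i$ and $\bar\rho^i$ be the laws of $y^i$ and $M$ given $(\Sigma^i,Y^i)$. Define

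$$g(\sigma)=\sigma^{-1}\sum_i\mathsf E\big[|D^i|^2-W^2(\mathsf L_\sigma\bar\mu^i,\mathsf L_\sigma\bar\rho^i)\big]\ge0.$$

By (F1) and (F3), $W^2(\mu_\sigma^i,\rho_\sigma^i)$ is at most the conditional mean of $W^2(\mathsf L_\sigma\bar\mu^i,\mathsf L_\sigma\bar\rho^i)$. Apply the triangle inequality along $\mu_\sigma^0,\rho_\sigma^0,\rho_\sigma^1,\mu_\sigma^1$ and use (A.3). Squaring and averaging gives

$$F(t,s+\sigma,\delta+2a\sigma)\le F_0-2\sigma g(\sigma)+C\sqrt{\epsilon'}\,\mathcal E.\tag{A.4}$$

**Step 4: A long move.** Let $h$ be the function given by Lemma B.1 for $\mu_{K\sigma}^0$ and $\mu_{K\sigma}^1$. Put

$$\bar h(x)=\mathsf E_Zh(x+\sqrt{2a\sigma}Z),\qquad\Gamma(r)=\int h\,d\rho_r^0-\int h\,d\rho_r^1.$$

Lemma B.1 and the last paragraph of Step 2 give $\int|\nabla h|^2d\rho_r^i\le C\mathcal E_t$. Taylor's inequality and (A.3) then give

$$|\Gamma(\sigma)|+|\Gamma(2\sigma)|\le C\sqrt{\epsilon'}\,\mathcal E_t.\tag{A.5}$$

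Apply (B.1) to $y_{K\sigma}^i+\sqrt{2a\sigma}Z$ and $M_{K\sigma}^i+\sqrt{2a\sigma}Z$. Jensen's inequality in $Z$ yields

$$W^2(\mu_{K\sigma}^0,\mu_{K\sigma}^1)\le4\|D^0\|^2+\Gamma(K\sigma)-\frac1{16}\sum_i\big\|\nabla\bar h(M_{K\sigma}^i)+4(-1)^ie^{-K\sigma}D^i\big\|^2.\tag{A.6}$$

Now apply Lemma B.2 to $\bar h$ on each side, conditionally on $(\Sigma^i,Y^i)$. It approximates $\Gamma(K\sigma)$ by $\Gamma(\sigma)+(K-1)\{\Gamma(2\sigma)-\Gamma(\sigma)\}$, which (A.5) controls.

Given also $M_{(K-1/2)\sigma}^i$, the vector $M_{K\sigma}^i$ is independent of $D^i$. The mean of the conditional variance $\mathcal V$ in Lemma B.2 is therefore at most the $i$th squared norm in the sum in (A.6). The terms $\mathcal V/16$ are thus absorbed, and averaging gives

$$F(t,s+K\sigma,\delta+2a\sigma)\le F_0+162bK^3\sigma e(\sigma)+C(K\sqrt{\epsilon'}+\sigma^2)\mathcal E,\tag{A.7}$$

where

$$e(\sigma)=\sum_i\mathsf E\{H(\mathsf O_\sigma\bar\rho^i)-H(\mathsf O_{K\sigma}\bar\rho^i)\}.$$

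**Step 5: Summing over scales.** The sum of the $e(\sigma_j)$ telescopes. Since $\tau=b\sigma_J$, fact (F3) gives

$$\sum_{j<J}e(\sigma_j)\le\sum_i\mathsf E\{H(\mathsf L_{\sigma_0}\bar\rho^i)-H(\mathsf L_\tau\bar\rho^i)\}.$$

Let $\theta(s,\delta)=\mathcal J(s,\delta)-\mathcal J(s+2\tau,\delta)$. By (F3), this bounds the expected loss of Fisher information of the $\bar\mu^i$ under $\mathsf L_{2\tau}$. Lemma B.3, Hölder's inequality and (A.2) give

$$\begin{aligned}\sum_{j<J}e(\sigma_j)&\le\tfrac12\{g(\sigma_0)+g(\tau)\}+C\{(B\mathcal E\theta)^{1/4}\mathcal E^{1/2}+\tau B\mathcal E\}\\&\le\tfrac12\{g(\sigma_0)+g(\tau)\}+CB\tau^{1/4}(\mathcal E+\theta/\tau).\end{aligned}\tag{A.8}$$

Choose a random increment $(\Delta s,\Delta\delta)$ with probabilities proportional to the following weights:

- the long move $(K\sigma_j,2a\sigma_j)$ has weight $1/\sigma_j$, for $0\le j<J$;
- the short move $(\sigma,2a\sigma)$ has weight $J/\sigma$, for $\sigma\in\{\sigma_0,\tau\}$.

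The weighted sums of the two coordinates are $J(K+2)$ and $6aJ$. Writing $\bar s=\mathsf E\Delta s$, we have

$$\sigma_0\le\Delta s\le\tau,\qquad\mathsf E\Delta\delta\le6a\bar s/K.$$

Add (A.4) and (A.7) with these weights and use (A.8). The coefficient of $g(\sigma_0)+g(\tau)$ is $81bK^3-2J\le0$. Hence

$$\mathsf EF(t,s+\Delta s,\delta+\Delta\delta)\le F(t+T,s,\delta)+C\bar s\Big[B\tau^{1/4}\Big\{\mathcal E+\frac{\theta(s,\delta)}\tau\Big\}+\frac{\sqrt{\epsilon'}}{\sigma_0}\mathcal E\Big].\tag{A.9}$$

**Step 6: Iteration.** Let $(s_k,\delta_k)_{k\ge0}$ be the random walk with these increments, started at $(0,\delta_*/4)$. Put $m=\lfloor s_*/\bar s\rfloor\le\lfloor1/\epsilon'\rfloor$ and

$$A_k=F((m-k)T,s_k,\delta_k)\,\mathbb 1\{\delta_k\le3\delta_*/4\},\qquad0\le k\le m.$$

Then $A_0=0$. Since $\delta_k$ increases and $F\ge0$, the conditional mean of $A_{k+1}-A_k$ is at most the error term in (A.9).

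To sum the terms involving $\theta$, set $\iota(u)=\mathcal J(s_k,\delta_k)$ for $u\in[s_k,s_{k+1})$. This function is nonincreasing, and $\theta(s_k,\delta_k)\le\iota(u)-\iota(u+3\tau)$ on that interval. Therefore

$$\bar s\sum_{k<m}\mathsf E\theta(s_k,\delta_k)\le\mathsf E\int_0^\infty\{\iota(u)-\iota(u+3\tau)\}\,du\le3\tau B\mathcal E.$$

It follows that $\mathsf EA_m\le C(B^2\tau^{1/4}+\sqrt{\epsilon'}/\sigma_0)\mathcal E$.

Next, $\mathsf E(\delta_m-\delta_0)\le6as_*/K=\delta_*/4$, so $\mathsf P(\delta_m\le3\delta_*/4)\ge1/2$. Also $\mathsf E(s_m-s_*)^2\le2\tau$.

The function $F$ is nonincreasing in $\delta$. By (F4) and (A.2), $s\mapsto F(0,s,\delta_*)^{1/2}$ is Lipschitz with constant $C\sqrt{B\mathcal E}$. Combining these facts,

$$F(0,s_*,\delta_*)\le C\Big(B^2\tau^{1/4}+\frac{\sqrt{\epsilon'}}{\sigma_0}\Big)\mathcal E\le C\big(K^{-1/4}+K^{J+1}e^{-K^4/2}\big)\epsilon\mathcal E.$$

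The right side is at most $\epsilon\mathcal E$ if $K_0$ is large. ∎

*Proof of Proposition A.1.* Let $z=\sqrt{\log(1/\alpha)}$, $K=K_0\lceil e^z\rceil$ and $a_j=3b(24/K)^j$. The first $k$ with $a_k\le\alpha$ satisfies $k\le Cz$ and $a_k\ge24\alpha/K$.

Define $\epsilon_k=a_k$ and $\epsilon_{j-1}=\epsilon_j^{74}e^{-K^4}$. Then $\epsilon_j\le\min(a_j,1)$, and

$$\log(1/\epsilon_0)\le75^k\{\log(1/a_k)+K^4\}\le e^{Cz}.$$

Lemma A.2 and $k$ applications of Lemma A.3 give $\mathsf P(a_k,a_k,T)$ with $\log T\le\log(9b)+(k+1)\log(1/\epsilon_0)$. ∎

### A.3. Proof of Theorem 3.1

**Step 1: Normalization.** Multiply all observations by $\sqrt{2c}$ and stack them in blocks of $n$. Put

$$q=np,\qquad\Sigma=I_n\otimes(2c\,\Omega^{-1}-I_p),\qquad\lambda=1+2c\nu,\qquad b=2c^2+2c\nu.$$

Then $I\preceq\Sigma\preceq(b-\lambda)I$. An exact block has law $\gamma_{\Sigma+I}$, and a corrupted block has law $\gamma_{\Sigma+\lambda I}$.

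Let $\ell=\lceil\log_4(4bq/\eta)\rceil$, and take $a,T$ from Proposition A.1 with $\alpha=1/(100\ell)$. Then $\ell T\le L(q/\eta)$. By data processing, it suffices to treat $N=n\ell T$.

Let $Q$ be any law for the corrupted data $Y$ that has finite divergence from both marginals. Draw $Y\sim Q$, and draw $\Sigma^i$ from the posterior under $\pi_i$. If $\pi_i'$ is the resulting law of the parameter, then the chain rule gives

$$\mathrm{KL}(Q,P_{\pi_i}^{\nu,N})=\mathrm{KL}(\pi_i',\pi_i)+\kappa_i,\qquad\kappa_i=\mathsf E\,\mathrm{KL}\{\mathrm{Law}(Y\mid\Sigma^i),\gamma_{\Sigma^i+\lambda I}^{\otimes\ell T}\}.\tag{A.10}$$

Put $\kappa=\kappa_0+\kappa_1$.

**Step 2: Contraction.** Let $w(t,\delta)$ be the expected squared Wasserstein distance between the two mixtures $\mathsf E(\gamma_{\Sigma^i+\delta I}\mid Y_{\le t})$, where $t$ counts blocks. Let $\delta\le1/2$.

Given $Y_{\le t+T}$, couple these mixtures optimally as $(X^0,X^1)$. Attach $\Sigma^i$ to $X^i$ as in Step 2 of Lemma A.3. Conditionally on $Y_{\le t}$, the triples

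$$(\Sigma^i+\delta I,\ X^0,\ (Y_{t+1},\dots,Y_{t+T})),\qquad i=0,1,$$

form a matched pair with noise level $\lambda-\delta\ge a$. Its mean energy is at most $w(t+T,\delta)+\kappa$.

Apply (A.1) with $s=1$. On side $0$, the evolved law is exactly $\mathsf E(\gamma_{\Sigma^0+(\delta+a)I}\mid Y_{\le t})$. On side $1$, evolving $X^1$ with the same noise produces the corresponding mixture, and shrinks the distance from the evolved $X^0$ by the factor $e^{-1}$. Thus

$$\begin{aligned}\sqrt{w(t,\delta+a)}&\le e^{-1}\sqrt{w(t+T,\delta)}+\sqrt{a\{w(t+T,\delta)+\kappa\}}\\&\le\tfrac12\sqrt{w(t+T,\delta)}+\tfrac1{10}\sqrt\kappa.\end{aligned}$$

Since $w(\ell T,0)\le2bq$, iterating $\ell$ times gives $w(0,\ell a)\le\eta+\kappa$.

**Step 3: Conversion to divergences.** Take a coupling $(X^0,X^1)$ attaining $w(0,\ell a)$, and attach $\Sigma^1$ to $X^1$. Add Gaussian noise of variance $1-\ell a\ge1/2$ to $X^0$. The result has law $\widetilde Q=P_{\pi_0'}^{0,n}$.

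Compare its joint law with $\Sigma^1$ to the joint law of the exact data and the parameter under $\pi_1$. The chain rule, (F1) and data processing give

$$\mathrm{KL}(\widetilde Q,P_{\pi_1}^{0,n})\le\mathrm{KL}(\pi_1',\pi_1)+w(0,\ell a).$$

Also $\mathrm{KL}(\widetilde Q,P_{\pi_0}^{0,n})\le\mathrm{KL}(\pi_0',\pi_0)$. By (A.10),

$$\sum_i\mathrm{KL}(\widetilde Q,P_{\pi_i}^{0,n})\le\sum_i\mathrm{KL}(Q,P_{\pi_i}^{\nu,N})+\eta.$$

For $Q=P_{\pi_0}^{\nu,N}$, we have $\pi_0'=\pi_0$, which proves (3.1). For (3.2), take $Q$ to be the normalized geometric mean of the corrupted marginals and use

$$\min_Q\{\mathrm{KL}(Q,P)+\mathrm{KL}(Q,P')\}=-2\log\mathrm{Aff}(P,P').\qquad∎$$

### A.4. Proof of Theorem 3.2

Let $\Omega\sim\pi$ and $r=r_n^0(\pi)$, and let $X$ be an exact sample of size $n$. Divide the corrupted data into batches, each large enough for (3.1) to hold with remainder $\eta^2$. Write $\mathcal Y_t$ for the first $t$ batches and $\mathrm{MI}$ for mutual information. Define the conditional rate–distortion function

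$$\Phi_t(u)=\inf\big\{\mathrm{MI}(V;\Omega\mid\mathcal Y_t):\mathsf E\,d(V,\psi(\Omega))\le u\big\}.$$

The infimum is over all $\mathcal A$-valued $V$ jointly distributed with $(\Omega,\mathcal Y_t)$.

Fix a feasible $V$. Generate $X$ and the next batch $Y'$ independently of $(V,\mathcal Y_t)$ given $\Omega$. Apply (3.1) to the priors $\mathrm{Law}(\Omega\mid V,\mathcal Y_t)$ and $\mathrm{Law}(\Omega\mid\mathcal Y_t)$, and average:

$$\begin{aligned}\mathrm{MI}(V;X\mid\mathcal Y_t)&\le\mathrm{MI}(V;Y'\mid\mathcal Y_t)+\eta^2\\&=\mathrm{MI}(V;\Omega\mid\mathcal Y_t)-\mathrm{MI}(V;\Omega\mid\mathcal Y_{t+1})+\eta^2.\end{aligned}$$

The equality also shows that $\Phi_t$ is nonincreasing in $t$.

Let $\Omega'$ be a fresh posterior draw given $(X,\mathcal Y_t)$. Then $(\Omega',X,\mathcal Y_t)$ has the law of $(\Omega,X,\mathcal Y_t)$, so $\mathsf E\,d(\psi(\Omega),\psi(\Omega'))\le2r$. Hence $(V,\Omega',\mathcal Y_t)$ is feasible at distortion $u+2r$. By data processing, $\Phi_t(u+2r)\le\mathrm{MI}(V;X\mid\mathcal Y_t)$. Taking the infimum over $V$ gives

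$$2\Phi_{t+1}(u+2r)\le\Phi_t(u+2r)+\Phi_{t+1}(u)\le\Phi_t(u)+\eta^2.$$

The choice $V=\psi(\Omega')$ gives $\Phi_0(2r)\le\mathrm{MI}(X;\Omega)\le c^2np$. With $k=\lceil\log_2(2c^2np/\eta^2)\rceil$, iteration gives $\Phi_k(2(k+1)r)<2\eta^2$.

Choose $V$ feasible at this distortion with conditional information at most $2\eta^2$. Estimate $\psi(\Omega)$ by a fresh draw from $\mathrm{Law}(V\mid\mathcal Y_k)$. By Pinsker's inequality and $d\le1$, the risk is at most $2(k+1)r+\eta$. After enlarging $C_0$, the total sample size is at most $nL(np/\eta)$.

The model is dominated, the action space is compact, and the loss is continuous in the action. The minimax risk is therefore the supremum of the Bayes risks over finitely supported priors [10, Chapter 2]. This proves the second assertion. ∎

### A.5. Proof of Theorem 3.3

Theorem 3.2 at variance $\bar\nu$ gives an estimator, based on some number $N_1$ of observations, with maximum risk at most

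$$R=C\log(np/\eta)R_n^0(\Theta)+\eta/72.$$

The replicate differences of $N_2$ further units give $\hat\nu\in[0,\bar\nu]$ with $\mathsf E(\hat\nu-\nu)^2\le2\bar\nu^2/(N_2p)$. Add noise of variance $\bar\nu-\hat\nu$ to one replicate of each of the $N_1$ units.

Given $\hat\nu$, the divergence from model (1.1) with variance $\bar\nu$ is at most $CN_1p(\hat\nu-\nu)^2$. If $N_2$ is a large constant multiple of $N_1$, then the total variation distance is at most $1/12$. By Markov's inequality, the resulting estimate is within $12R$ of the target with probability at least $5/6$.

Repeat this $k=\lceil5\log(2/\eta)\rceil$ times. Select an estimate that is within $24R$ of more than half of the estimates, if there is one. By Hoeffding's inequality, its error is at most $36R$ with probability at least $1-\eta/2$. Enlarging $C_0$ absorbs the additional observations. ∎

### A.6. Proofs of Theorems 4.1–4.3

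The minimax testing risk is the supremum of $\int\min(dP,dQ)$ over finite mixtures $P,Q$ from the two hypotheses [10, Chapter 16]. Theorem 4.1 follows from (3.2) and

$$\int\min(dP,dQ)\le\mathrm{Aff}(P,Q)\le\Big\{2\int\min(dP,dQ)\Big\}^{1/2}.$$

For Theorem 4.2, a majority vote over $k$ exact batches has error probability at most $e^{-k/18}$. Take $k$ to be a large multiple of $\log(np/\eta)$. Then apply Theorem 3.2 with the discrete metric and remainder $\eta/2$, and enlarge $C_0$.

For Theorem 4.3, one direction follows by adding noise to exact data. The other is Theorem 3.2 with $\eta=p^{-\beta}$. ∎

## Appendix B: Auxiliary lemmas

Fix $I\preceq S\preceq bI$. For a law $\mu$ with finite second moment, let $H(\mu)=\mathrm{KL}(\mu,\gamma_S)$. Its relative score is $v=\nabla\log(d\mu/d\gamma_S)$, and $\mathcal I(\mu)=\mathcal I_S(\mu)=\int|v|^2d\mu$.

For a matrix function $A$ of $S$ with $0\prec A\preceq I$, let $\mathsf T_A$ be the Markov kernel $x\mapsto\mathsf N(Ax,S(I-A^2))$. Define

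$$\mathsf O_t=\mathsf T_{e^{-t}I},\qquad\mathsf L_t=\mathsf T_{\exp(-tS^{-1})}.$$

We use the following standard facts.

**(F1)** Both $W^2$ and $\mathrm{KL}$ are jointly convex. Applying a common linear contraction and adding common independent noise does not increase $W$. Convexity, applied to an optimal coupling, gives $\mathrm{KL}(\mu*\gamma_{\delta I},\mu'*\gamma_{\delta I})\le W^2(\mu,\mu')/(2\delta)$.

**(F2)** If $\gamma$ is Gaussian with covariance at most $uI$, then $W^2(\mu,\gamma)\le2u\,\mathrm{KL}(\mu,\gamma)$. This is Talagrand's inequality [19].

**(F3)** The kernels $\mathsf T_A$ are reversible for $\gamma_S$, and $\mathsf T_A\mathsf T_{A'}=\mathsf T_{AA'}$. Thus $\mathsf O_t$ is $\mathsf L_t$ followed by such a kernel, and $\mathsf L_{bt}$ is $\mathsf O_t$ followed by such a kernel. If $X'$ is the output of $\mathsf T_A$ with input $X$, then its relative score is $A\,\mathsf E\{v(X)\mid X'\}$. These kernels do not increase $H$, $\mathcal I$ or $W$. For $X'=X+\sqrt\delta Z$ and reference law $\gamma_{S+\delta I}$, the score formula holds with $A=S(S+\delta I)^{-1}$. The score formulas hold for every positive definite $S$.

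**(F4)** Along $\mu_t=\mathsf L_t\mu$, we have $dH(\mu_t)/dt=-\mathcal I(\mu_t)$, and the Wasserstein speed is at most $\mathcal I(\mu_t)^{1/2}$. Along $\mathsf O_t\mu$, the velocity field is $-Sv$, so the speed is at most $b\,\mathcal I^{1/2}$. If $(X,X')$ optimally couples $\mu$ and $\rho$, and $\mathcal I(\mu)<\infty$, then the tangent inequality holds:

$$H(\rho)\ge H(\mu)+\mathsf E\{v(X)\cdot(X'-X)\}.$$

For all $\mu,\rho$ with finite second moments, the evolution variational inequality holds:

$$W^2(\mathsf L_t\mu,\rho)-W^2(\mu,\rho)\le2t\{H(\rho)-H(\mathsf L_t\mu)\}.$$

See [17] and [1, Chapters 10–11].

**(F5)** We have $\mathcal I_{S+\delta I}(\mu*\gamma_{\delta I})\le4W^2(\mu,\gamma_S)/\delta^2$. To see this, add the noise in two equal parts. After the first part, the divergence is at most $W^2/\delta$, by (F1). By Tweedie's formula, the final relative score is $2/\delta$ times the difference between the conditional means of the intermediate vector under the actual and reference laws. The reference conditional covariance is at most $\delta I/2$. Now (F2) and the chain rule give the claim.

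**Lemma B.1.** *For laws $\mu^0,\mu^1$ with finite second moments, there is a function $h$ with $4$-Lipschitz gradient such that $\int|\nabla h|^2d\mu^0\le16W^2(\mu^0,\mu^1)$ and*

$$W^2(\mu^0,\mu^1)\le\sum_i\mathsf E\Big[2|M^i-y^i|^2+(-1)^ih(M^i)-\tfrac1{16}\big|\nabla h(M^i)+4(-1)^i(M^i-y^i)\big|^2\Big]\tag{B.1}$$

*for all square-integrable pairs $(y^i,M^i)$ with $y^i\sim\mu^i$.*

*Proof.* Kantorovich duality [20, Theorem 5.10] gives conjugate convex functions $\phi_0,\phi_1$ such that $W^2=\sum_i\int f_i\,d\mu^i$, where $f_i(y)=|y|^2-2\phi_i(y)$.

Let $\tilde\phi_i(x)=\min_y\{\phi_i(y)+|x-y|^2/2\}$. These functions are convex, have $1$-Lipschitz gradients, and sum to $|x|^2/2$, by Moreau's theorem [16]. Hence $h(m)=2|m|^2-2\tilde\phi_0(2m)$ has a $4$-Lipschitz gradient, and

$$\sup_y\{f_i(y)-2|m-y|^2\}=(-1)^ih(m).$$

The function $m\mapsto2|m-y|^2+(-1)^ih(m)-f_i(y)$ is nonnegative and has an $8$-Lipschitz gradient. It is therefore at least $1/16$ times its squared gradient. Taking expectations proves (B.1).

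Finally, apply (B.1) to an optimal coupling and its midpoint $M$. This forces $\nabla h(M)=-4(M-y^0)$, so $|\nabla h(y^0)|\le8|M-y^0|=4|y^1-y^0|$. ∎

**Lemma B.2.** *Let $M_r$ evolve under $\mathsf O$ from a square-integrable initial value, and let $h$ have a $4$-Lipschitz gradient. For $\sigma>0$ and an integer $K\ge2$, put*

$$h_j=\mathsf Eh(M_{j\sigma}),\qquad e=H(\mathrm{Law}\,M_\sigma)-H(\mathrm{Law}\,M_{K\sigma}),$$

$$\mathcal V=\big\|\nabla h(M_{K\sigma})-\mathsf E\{\nabla h(M_{K\sigma})\mid M_{(K-1/2)\sigma}\}\big\|^2.$$

*Then*

$$|h_K-h_1-(K-1)(h_2-h_1)|\le\mathcal V/16+162bK^3\sigma e+\sigma^2\|\nabla h(M_{K\sigma})\|^2.$$

*Proof.* Let $X=M_{r+\sigma/2}$. By reversibility and the chain rule,

$$\mathsf E\,\mathrm{KL}\{\mathrm{Law}(M_r\mid X),\mathsf O_{\sigma/2}(X,\cdot)\}=H(\mathrm{Law}\,M_r)-H(\mathrm{Law}\,X).$$

The kernel has covariance at most $b\sigma I$. By (F2), there is $\widetilde M$ with $(X,\widetilde M)\overset d=(X,M_{r+\sigma})$ and

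$$\|M_r-\widetilde M\|^2\le2b\sigma\{H(\mathrm{Law}\,M_r)-H(\mathrm{Law}\,X)\}.\tag{B.2}$$

By the triangle and Cauchy–Schwarz inequalities, the laws of $M_\sigma,\dots,M_{K\sigma}$ are within $u=(2bK\sigma e)^{1/2}$ of one another.

Take $r=(K-1)\sigma$ in (B.2). Both $\nabla h(M_{K\sigma})$ and $\nabla h(\widetilde M)$ are at distance $\sqrt{\mathcal V}$ from the same function of $X$. Hence

$$\|\nabla h(M_{K\sigma})-\nabla h(M_{(K-1)\sigma})\|\le2\sqrt{\mathcal V}+4u.$$

Let $f=\mathsf O_\sigma h-h$. Its gradient $e^{-\sigma}\mathsf O_\sigma\nabla h-\nabla h$ is $8$-Lipschitz, and

$$\|\nabla f(M_{(K-1)\sigma})\|\le z:=2\sqrt{\mathcal V}+4u+\sigma\|\nabla h(M_{K\sigma})\|.$$

Since $h_{j+1}-h_j=\mathsf Ef(M_{j\sigma})$, Taylor's inequality shows that each increment with $1\le j<K$ differs from the last one by at most $zu+4u^2$. The quantity to be bounded is thus at most

$$2K(zu+4u^2)\le\mathcal V/16+81K^2u^2+\sigma^2\|\nabla h(M_{K\sigma})\|^2.\qquad∎$$

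**Lemma B.3.** *Let $(y,M)$ be square-integrable, and put $D=M-y$, $\mu_t=\mathsf L_t\mathrm{Law}(y)$, $\rho_t=\mathsf L_t\mathrm{Law}(M)$ and $\mathcal I_t=\mathcal I(\mu_t)$. Suppose that $\mathcal I_0<\infty$. For $0<\sigma\le\tau$, define*

$$g(t)=\{\|D\|^2-W^2(\mu_t,\rho_t)\}/t,\qquad\theta=\mathcal I_0-\mathcal I_{2\tau}.$$

*Then, for an absolute constant $C$,*

$$H(\rho_\sigma)-H(\rho_\tau)\le\tfrac12\{g(\sigma)+g(\tau)\}+C\{(\mathcal I_0\theta)^{1/4}\|D\|+\tau(\mathcal I_0+\|D\|^2)\}.$$

*Proof.* Evolve $y$ and $M$ under $\mathsf L$ with common noise, so that $D_t:=M_t-y_t=e^{-tS^{-1}}D$. Let $v_t$ be the relative score of $\mu_t$ evaluated at $y_t$. Fix $t\in(0,\tau]$ and put $\beta=4(\mathcal I_0\theta)^{1/4}\le4\sqrt{\mathcal I_0}$. We first show that

$$W\{\mu_t,\mathrm{Law}(y-tv_0)\}\le t\beta,\qquad W\{\mu_0,\mathrm{Law}(y_t+tv_t)\}\le t\beta.\tag{B.3}$$

This is trivial if $\mathcal I_0=0$, so assume otherwise.

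For $r\in\{0,t\}$, couple $y_r$ optimally with $y_r-V\sim\mu_{r+t}$. By (F4), $\|V\|^2\le t^2\mathcal I_r$ and

$$\mathsf E(v_r\cdot V)\ge H(\mu_r)-H(\mu_{r+t})\ge t\mathcal I_{r+t}.$$

Therefore $\|V-tv_r\|^2\le2t^2\theta$. The case $r=0$ proves the first bound in (B.3).

Next, couple $y_t$ optimally with $y_t+V'\sim\mu_0$, so that $\|V'\|\le t\sqrt{\mathcal I_0}$. The tangent inequality gives $\sqrt{\mathcal I_0}\,W(\mu_0,\mu_{2t})\ge2t(\mathcal I_0-\theta)$. Together with the case $r=t$, this yields

$$\|V'+tv_t\|\ge2t\sqrt{\mathcal I_0}-4t\sqrt\theta.$$

The parallelogram identity now gives $\|V'-tv_t\|^2\le16t^2\sqrt{\mathcal I_0\theta}$, which completes (B.3).

Apply the evolution variational inequality to each of the two flows:

$$W^2(\mu_t,\rho_t)-W^2(\mu_0,\rho_t)\le2t\{H(\rho_t)-H(\mu_t)\}\le W^2(\rho_0,\mu_t)-W^2(\mu_t,\rho_t).$$

By (B.3),

$$W(\rho_0,\mu_t)\le\|D+tv_0\|+t\beta,\qquad W(\mu_0,\rho_t)\le\|D_t-tv_t\|+t\beta.$$

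Put $\chi=\mathsf E(v_0\cdot D)$. By (F3), $v_t=e^{-tS^{-1}}\mathsf E(v_0\mid y_t)$, so $\|v_0-\mathsf E(v_0\mid y_t)\|^2\le\theta$. Consequently,

$$|\mathsf E(v_t\cdot D_t)-\chi|\le(\sqrt\theta+2t\sqrt{\mathcal I_0})\|D\|.$$

Expanding the squares and using $\|D_t\|\le\|D\|$, we obtain

$$|H(\rho_t)-H(\mu_t)-\chi|\le g(t)/2+C\{\beta\|D\|+\tau(\mathcal I_0+\|D\|^2)\}.$$

Apply this at $t=\sigma$ and $t=\tau$ and subtract. The term $\chi$ cancels, and $H(\mu_\sigma)-H(\mu_\tau)\le\tau\mathcal I_0$. ∎
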